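# Training Structural SVMs with Kernels Using Optimally Sparse Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cutting-plane training of a kernelized structural SVM, every example that enters a cut costs a column of kernel evaluations. Yu and Joachims therefore build each cut from $r$ sampled examples, and obtain an error of order $r^{-1/2}$. We ask how many examples a cut needs if they may be chosen in any way. Let $\kappa=CR^2/\epsilon$, where $C$ is the regularization constant, $R$ the feature radius and $\epsilon$ the precision. For every failure probability $\delta\le1/\kappa$, the answer is $\Theta(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$. Up to a logarithm, the best attainable error is thus $CR^2/r^2$, and deterministic selection needs quadratically more examples than random selection. The upper bound holds for every kernel. The lower bound holds for all adaptive schemes that keep their cuts and use non-negative weights and bounded offsets, even when kernel evaluations are free. We also give a stabilized algorithm that needs only about $\sqrt\kappa$ cuts of about $\sqrt\kappa$ examples each.

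## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

## General Terms

Algorithms, Theory

## Keywords

Support Vector Machines, Kernels, Cutting Planes, Discrepancy, Lower Bounds

## 1. INTRODUCTION

Cutting-plane methods are a standard way to train structural SVMs [22, 10]. They need only loss-augmented inference, they have no step sizes, and they stop by themselves at a guaranteed precision. With kernels, however, an exact cut is an expansion over all $N$ training examples. Yu and Joachims [23] replace it by an expansion over $r$ sampled examples. For losses bounded by $\bar\Delta$, their analysis gives precision $\epsilon$ once $r$ is about $CR^2\bar\Delta/\epsilon^2$. They mention greedy selection and other sampling schemes as alternatives.

It is not clear how much any alternative can gain. If the feature vectors are orthogonal and $N\gg r$, every average of $r$ of them is at distance about $R/\sqrt r$ or more from the exact slope. Moreover, the cutting-plane model is the maximum of its cuts. Errors do not average out over iterations as they do in stochastic gradient methods, and one cut that is too high can exclude the optimum for good.

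In this paper we determine how many examples a cut needs. With $\kappa=CR^2/\epsilon$, we show that $O(\sqrt{\kappa\log(\kappa/\delta)})$ examples per cut give the same precision guarantee as exact cuts, with probability $1-\delta$. The dependence of the cut size on the precision drops from $\epsilon^{-2}$ to $\epsilon^{-1/2}$. Such sparse cuts can be badly wrong in some directions, but they are unlikely to be too high at the unknown optimum. We then prove a lower bound that matches up to a constant factor for all $\delta\le1/\kappa$. It shows that $\Omega(\sqrt\kappa)$ examples are needed even at a constant failure probability, and that deterministic rules, including greedy ones, need $\Omega(\kappa)$. Finally, we combine these cuts with stabilization, as proposed at the end of [23], and reduce the number of cuts to about $\sqrt\kappa$ as well.

| Method | Examples per cut | Cuts | Kernel evaluations |
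|---|---|---|---|
| Linear time algorithm of [23] | $\kappa\bar\Delta/\epsilon$ | $\kappa\bar\Delta/\epsilon$ | $N\kappa^2\bar\Delta^2/\epsilon^2$ |
| Algorithm 2 | $\sqrt\kappa$ | $\kappa$ | $N\kappa^{3/2}$ |
| Algorithm 3 | $\sqrt\kappa$ | $\sqrt{\kappa\log\lvert\mathcal Y\rvert}$ | $N\kappa\sqrt{\log\lvert\mathcal Y\rvert}$ |

**Table 1: Guarantees for precision $\epsilon$ and label set $\mathcal Y$ when $N\ge\sqrt\kappa$. Constants and logarithms of $\kappa$, $\bar\Delta/\epsilon$ and $1/\delta$ are omitted.**

## 2. STRUCTURAL SVMS

We are given examples $(x_1,y_1),\dots,(x_N,y_N)$, a finite label set $\mathcal Y$, a joint feature map $\Psi$ into a Hilbert space, and a loss $\Delta\ge0$ with $\Delta(y,y)=0$. Write $\delta\Psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y)$. Let $\bar\Delta=\max_{i,y}\Delta(y_i,y)$, and let $R$ be an upper bound on all $\|\delta\Psi_i(y)\|$.

OPTIMIZATION PROBLEM 1. (STRUCTURAL SVM)

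$$\min_w\ P(w)=\frac{\|w\|^2}{2C}+L(w),\qquad L(w)=\frac1N\sum_{i=1}^N\max_{y\in\mathcal Y}\big[\Delta(y_i,y)-w\cdot\delta\Psi_i(y)\big].$$

This is the objective of [23] divided by $C$. Let $v^*$ be its minimizer and $P^*$ its minimum. Then $P^*\le P(0)\le\bar\Delta$, and $\|v^*\|\le CR$ because $L$ is $R$-Lipschitz. We call $w$ *$\epsilon$-optimal* if $P(w)\le P^*+\epsilon$. We assume that $\epsilon\le\bar\Delta$ and $\kappa=CR^2/\epsilon\ge2$, since otherwise $w=0$ is $\epsilon$-optimal.

A *cut* is an affine function $a(w)=c+g\cdot w$, with *offset* $c$ and *slope* $g$. After collecting cuts $a_0,\dots,a_{t-1}$, a cutting-plane method solves the following quadratic program.

OPTIMIZATION PROBLEM 2. (CUTTING-PLANE MODEL)

$$\min_w\ M_t(w)=\frac{\|w\|^2}{2C}+f_t(w),\qquad f_t(w)=\max\{0,a_0(w),\dots,a_{t-1}(w)\}.$$

Let $w_t$ be its solution, and put $\xi_t=f_t(w_t)$ and $D_t=M_t(w_t)$. Thus $w_0=0$ and $0=D_0\le D_1\le\cdots$. The optimality conditions give

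$$w_t=-C\sum_{k<t}\alpha_kg_k\quad\text{for some }\alpha_k\ge0\text{ with }\sum_k\alpha_k\le1, \tag{1}$$

and, for all $w$,

$$f_t(w)\ge\xi_t-\frac{w_t\cdot(w-w_t)}{C},\qquad M_t(w)\ge D_t+\frac{\|w-w_t\|^2}{2C}. \tag{2}$$

Let $\hat y_i$ attain the $i$th maximum in $L(w_t)$. The *exact cut* at $w_t$ is

$$a'_t(w)=\frac1N\sum_{i=1}^N\big[\Delta(y_i,\hat y_i)-w\cdot\delta\Psi_i(\hat y_i)\big].$$

It satisfies $a'_t\le L$, with equality at $w_t$. Its *violation* is $\gamma_t=L(w_t)-\xi_t=P(w_t)-D_t$. The exact algorithm adds $a'_t$ until $\gamma_t\le\epsilon$. This stopping rule is correct whenever $D_t\le P^*$, and for that it suffices that no cut exceeds $L$ at the single point $v^*$. We take this observation from [23].

## 3. RELATED WORKS

Sampled cuts were introduced in [23] and applied to tree kernels in [18]. Subspace pursuit [11] approximates cuts with greedily chosen basis vectors, and its guarantee is stated in terms of the norm of the approximation error. Bertsimas and Li [2] study sampled cuts for general data-driven problems. They prove an error of order $r^{-1/2}$ and explore by experiment how small $r$ can be. Leclère [15] lowers sampled cuts by a confidence radius in dual dynamic programming, again with an error of order $r^{-1/2}$. We know of no earlier lower bound that applies to arbitrary ways of choosing the examples.

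Our selection of examples uses known tools. Kernel thinning [5, 6] halves a sample repeatedly by discrepancy minimization, and its error on any fixed function of the kernel space is nearly $1/r$. Halving in blocks makes this fast [20], and the Gram–Schmidt walk [1, 8] has been used as the halving step [3]. Lemma 1 is a version of these results, proved here for completeness. Used with the estimate $\|v^*\|\le\sqrt{2C\bar\Delta}$ of [23], it would call for $r\approx\sqrt{CR^2\bar\Delta}/\epsilon$. The optimal size also requires a different choice of offset. That choice lets a cut be loose in proportion to the current gap, as in bundle methods with on-demand accuracy [4].

Our first termination proof follows the $O(1/\epsilon)$ analyses of exact cuts [21, 10]. The stabilized algorithm places cuts between an incumbent and the current solution, as in [7]. Its analysis adapts Nesterov's smoothing [17], which was applied to SVMs in [24] and to bundle methods in [14]. The lower bound hides part of the objective from the algorithm, in the manner of [16].

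Stochastic subgradient and block-coordinate Frank–Wolfe methods [19, 13] already reach precision $\epsilon$ with about $\kappa$ basis functions in total, apart from initialization. We do not improve on that total. Our results concern the size of a single cut, and they bring cutting-plane training down to essentially the same total.

## 4. THE CUT BALANCING ALGORITHMS

We make two changes to a sampled cut. Its examples are chosen so that their errors nearly cancel in any fixed direction. Its offset is chosen so that the remaining error at $v^*$ depends on $v^*-w_t$, which shrinks during training.

### 4.1 Balanced Cuts

A random vector $\zeta$ has *variance proxy* $\sigma^2$ if $E e^{u\cdot\zeta}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. This implies $E\zeta=0$, $E(u\cdot\zeta)^2\le\sigma^2\|u\|^2$, and

$$\Pr(u\cdot\zeta>x)\le\exp\Big(-\frac{x^2}{2\sigma^2\|u\|^2}\Big)\qquad(x>0). \tag{3}$$

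We use the following result of Bansal, Dadush, Garg and Lovett [1]. *Given vectors $v_1,\dots,v_k$ of norm at most 1, the Gram–Schmidt walk finds in polynomial time random signs $\sigma_l\in\{-1,1\}$ such that $\sum_l\sigma_lv_l$ has variance proxy 40.* Each step of the walk solves a least-squares problem, so it needs only inner products.

Algorithm 1 takes a distribution $Q$ on vectors of norm at most $R$, and a power of two $r\ge2$.

**Algorithm 1** BALANCE($Q,r$)

```
1: ℓ = log₂ r;  h = smallest power of two that is at least max(ℓ, 2)
2: Draw a list of r² independent vectors from Q
3: for j = ℓ down to 1 do                  (the list has length 2^j r)
4:     Split the list into blocks of length min(2^j r, h r / 2^j)
5:     for each block ψ_1, ψ_2, ... do
6:         Run the walk on the vectors (ψ_{2l−1} − ψ_{2l}) / (2R)
7:         Keep ψ_{2l−1} if σ_l = 1, and keep ψ_{2l} otherwise
8:     end for
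9: end for
10: return the average of the r remaining vectors
```

LEMMA 1. *Let $g'$ be the mean of $Q$, let $g=$ BALANCE($Q,r$), and let $\zeta=g-g'$. Then $\zeta$ has variance proxy $225R^2/r^2$, and $E\|\zeta\|^2\le80R^2/r$. The procedure computes $O(r^2\log^2r)$ inner products.*

The proof is in the appendix.

Now let $a'_t$ be an affine function whose slope $g'_t$ is the mean of $Q$, and let $m>0$. With $g_t=$ BALANCE($Q,r$) and $\zeta_t=g_t-g'_t$, we define the *balanced cut with margin $m$* by

$$a_t(w)=a'_t(w_t)-\frac m2+g_t\cdot(w-w_t)=a'_t(w)-\frac m2+\zeta_t\cdot(w-w_t). \tag{4}$$

Its value at $w_t$ is not random.

### 4.2 A Basic Algorithm

Algorithm 2 keeps the quadratic program and the stopping rule of the exact algorithm. Each new cut is violated by at least $\gamma_t/2$, so the resampling loop of [23] is not needed.

**Algorithm 2** Cutting Plane Algorithm with Balanced Cuts

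```
1: t = 0;  w_0 = 0;  ξ_0 = 0
2: loop
3:     Compute ŷ_1, ..., ŷ_N at w_t, and γ_t = L(w_t) − ξ_t
4:     if γ_t ≤ ε then return w_t
5:     Let a'_t be the exact cut, and Q the law of −δΨ_i(ŷ_i) for uniform i
6:     Add the cut (4) with margin m_t = min(γ_t, Δ̄, 2CR²)
7:     t = t + 1;  solve OP2 for w_t and ξ_t
8: end loop
```

#### 4.2.1 Complexity per Iteration

We use the cost model of [23]. The scores of all labels of one example against one basis function are assumed to cost $O(1)$ kernel evaluations and storage. We store the scores of every cut on every example. A new cut adds $O(Nr)$ kernel evaluations, after which inference, $L(w_t)$, the offset in (4) and the Gram matrix of OP2 can all be computed from stored scores. Including Algorithm 1, an iteration takes $O(Nr+r^2\log^2r)$ kernel evaluations. For $N\ge r\log^2r$, this is of the same order as for an independently sampled cut of the same size.

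### 4.3 A Stabilized Algorithm

Our second algorithm needs fewer cuts, but requires marginal inference and sampling in place of the argmax. These are available for multiclass, chain and tree models. Put $\mu=\epsilon/(2\log|\mathcal Y|)$, and define

$$L_\mu(w)=\frac\mu N\sum_{i=1}^N\log\sum_{y\in\mathcal Y}\exp\frac{\Delta(y_i,y)-w\cdot\delta\Psi_i(y)}{\mu},\qquad P_\mu(w)=\frac{\|w\|^2}{2C}+L_\mu(w).$$

Then $L\le L_\mu\le L+\epsilon/2$. Let $Q_w$ be the law of $-\delta\Psi_i(y)$ when $i$ is uniform and $y$ has probability proportional to the exponential above. The gradient of $L_\mu$ at $w$ is the mean of $Q_w$. Its Hessian is $1/\mu$ times an average of covariances, so $L_\mu$ is convex and $(R^2/\mu)$-smooth.

**Algorithm 3** Stabilized Algorithm with Balanced Cuts

```
1: t = 0;  w_0 = b_0 = 0;  D_0 = 0;  τ = 1 / (4 √(κ log|Y|))
2: while G_t = P_μ(b_t) − D_t > ε/2 do
3:     z = (1 − τ) b_t + τ w_t
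4:     Let a'_t be the tangent to L_μ at z, and let Q = Q_z
5:     Add the cut (4) with margin G_t
6:     Solve OP2 for w_{t+1} and D_{t+1}
7:     b_{t+1} = (1 − τ) b_t + τ w_{t+1};  t = t + 1
8: end while
9: return b_t
```

#### 4.3.1 Complexity per Iteration

The points $b_t$ and $z$ lie in the span of the stored slopes. Their scores and norms therefore need no new kernel evaluations, and the count is the same as for Algorithm 2.

## 5. ANALYSIS OF THE ALGORITHMS

We first bound the number of cuts. We then show that, with high probability, none of these cuts is too high at the optimum.

### 5.1 Termination

THEOREM 1. *Run Algorithm 2 with arbitrary slopes $g_t$ of norm at most $R$. There are at most $66\kappa$ iterations in which $D_t\le P^*$ and a cut is added.*

PROOF. Let $e_t=P^*-D_t$. This sequence is non-increasing, so the iterations in question form an initial segment. The first cut is $L(0)-m_0/2+g_0\cdot w$. Hence $D_1\ge L(0)-CR^2-CR^2/2$, and $e_1\le\frac32CR^2$.

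Suppose iteration $t\ge1$ adds a cut. Put $x=\max(e_t,\epsilon)$ and $\theta=x/(8CR^2)\le1$. Since $\gamma_t\ge x$, we have $a_t(w_t)\ge\xi_t+x/2$. Use $f_{t+1}\ge(1-\theta)f_t+\theta a_t$ together with (2). For every $d$,

$$M_{t+1}(w_t+d)\ge D_t+\frac{\theta x}2+\theta\Big(g_t+\frac{w_t}C\Big)\cdot d+\frac{\|d\|^2}{2C}.$$

By (1), $\|g_t+w_t/C\|\le2R$. Minimizing over $d$ gives

$$e_t-e_{t+1}\ge\frac{\theta x}2-2\theta^2CR^2=\frac{x^2}{32CR^2}.$$

Between consecutive iterations with $e_t>\epsilon$, the quantity $1/e_t$ grows by at least $1/(32CR^2)$. So there are at most $32\kappa+1$ such iterations with $t\ge1$. Each iteration with $0\le e_t\le\epsilon$ lowers $e_t$ by at least $\epsilon/(32\kappa)$, so there are at most $32\kappa+1$ of these too. Including $t=0$, the total is at most $64\kappa+3\le66\kappa$. □

THEOREM 2. *Let $0<\delta<1$ and $r\ge200\sqrt\kappa$. With probability at least $1-\delta/2$, Algorithm 3 stops after at most*

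$$\bar T=\Big\lceil16\sqrt{\kappa\log|\mathcal Y|}\,\log\frac{6\bar\Delta}{\epsilon\delta}\Big\rceil$$

*cuts.*

PROOF. Let $d=w_{t+1}-w_t$, so that $b_{t+1}=z+\tau d$. We have $\tau\le1/4$ and $\tau^2R^2/\mu=1/(8C)$. Smoothness and $a'_t\le L_\mu$ give

$$L_\mu(b_{t+1})\le a'_t(b_{t+1})+\frac{\|d\|^2}{16C}\le(1-\tau)L_\mu(b_t)+\tau a'_t(w_{t+1})+\frac{\|d\|^2}{16C}.$$

By (4), $a'_t(w_{t+1})\le\xi_{t+1}+G_t/2+\|\zeta_t\|\|d\|$. Adding the convex regularizer,

$$P_\mu(b_{t+1})\le(1-\tau)P_\mu(b_t)+\tau D_{t+1}+\frac{\tau G_t}2+\tau\|\zeta_t\|\|d\|+\frac{\|d\|^2}{16C}.$$

Subtract $D_{t+1}$, and use $D_{t+1}\ge M_t(w_{t+1})\ge D_t+\|d\|^2/(2C)$. We obtain

$$G_{t+1}\le\Big(1-\frac\tau2\Big)G_t+\tau\|\zeta_t\|\|d\|-\frac{\|d\|^2}{4C}\le\Big(1-\frac\tau2\Big)G_t+C\tau^2\|\zeta_t\|^2.$$

The hypothesis implies $r\ge640\tau\kappa$. By Lemma 1, the last term then has conditional mean at most $\tau\epsilon/8\le\tau G_t/4$.

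Let $X_t=G_t$ if iteration $t$ adds a cut, and $X_t=0$ otherwise. It follows that $EX_{t+1}\le(1-\tau/4)EX_t$, and $X_0\le\frac32\bar\Delta$. By Markov's inequality, $\Pr(X_{\bar T}>\epsilon/2)\le3(\bar\Delta/\epsilon)e^{-\tau\bar T/4}\le\delta/2$. □

### 5.2 Accuracy of Solution

The argument is an induction. If all cuts so far are valid at the optimum, then (2) places $w_t$ close to the optimum. This makes the next cut likely to be valid there too.

LEMMA 2. *Fix a vector $v$, and condition on everything before the call to BALANCE in iteration $t$. If $\|v-w_t\|^2\le2Cm$, then the balanced cut with margin $m$ satisfies*

$$\Pr\big(a_t(v)>a'_t(v)\big)\le\exp\Big(-\frac{mr^2}{3600\,CR^2}\Big).$$

PROOF. By (4), the event is $\zeta_t\cdot(v-w_t)>m/2$. Apply (3) and Lemma 1. □

For comparison we also consider *greedy selection* [12, 9] in place of BALANCE. It picks $\psi_1,\dots,\psi_r$ from the support of $Q$, choosing $\psi_k$ to minimize $\|\sum_{l\le k}(\psi_l-g')\|^2$, and returns their average. A random draw from $Q$ would raise this squared norm by at most $R^2$ in expectation. So greedy selection always has $\|\zeta\|\le R/\sqrt r$.

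THEOREM 3. *Let $0<\delta<1$, and let $r\ge60\sqrt{\kappa\log(200\kappa/\delta)}$ be a power of two. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal point after at most $66\kappa$ cuts, all with offsets in $[-2\bar\Delta,2\bar\Delta]$. With greedy selection and $r\ge8\kappa$, the same holds with certainty.*

PROOF. Call a cut $a_t$ *bad* if $a_t(v^*)>L(v^*)$ or $|c_t|>2\bar\Delta$. Suppose that no cut before iteration $t$ is bad. Since $L\ge0$, we have $f_t(v^*)\le L(v^*)$, so (2) gives

$$D_t+\frac{\|v^*-w_t\|^2}{2C}\le P^*. \tag{5}$$

Now $P^*-D_t\le\min(\gamma_t,\bar\Delta)$, and also $\|v^*-w_t\|\le2CR$. Hence $\|v^*-w_t\|^2\le2Cm_t$. If a cut is added, then $m_t\ge\epsilon$. By Lemma 2, it exceeds $L$ at $v^*$ with conditional probability at most $\eta=\exp(-r^2/(3600\kappa))$.

Its offset is $c_t=a'_t(0)-m_t/2-\zeta_t\cdot w_t$, where $|a'_t(0)-m_t/2|\le\bar\Delta$. By (5), $\|w_t\|^2\le2CD_t\le2C\bar\Delta$. So (3) bounds the conditional probability of $|\zeta_t\cdot w_t|>\bar\Delta$ by $2\eta$.

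By (5) and Theorem 1, a first bad cut can only occur among the first $66\kappa$ cuts. Some cut is therefore bad with probability at most $198\kappa\eta\le\delta$. If none is bad, the algorithm stops at some $T\le66\kappa$, and $P(w_T)=D_T+\gamma_T\le P^*+\epsilon$.

With greedy selection and $r\ge8\kappa$, the same norm bounds give $|\zeta_t\cdot(v^*-w_t)|\le\frac12\sqrt{\epsilon m_t}\le m_t/2$ and $|\zeta_t\cdot w_t|\le\frac12\sqrt{\epsilon\bar\Delta}\le\bar\Delta$. So no cut is bad. □

Read as a bound on the error for a given cut size, Theorem 3 gives $CR^2/r^2$ times a logarithm. Stabilization needs about the same cut size.

THEOREM 4. *Let $\bar T$ be as in Theorem 2, and let $r\ge200\sqrt{\kappa\log(2\bar T/\delta)}$ be a power of two. With probability at least $1-\delta$, Algorithm 3 returns an $\epsilon$-optimal point after at most $\bar T$ cuts.*

PROOF. Let $v$ minimize $P_\mu$. Suppose that all cuts before iteration $t$ are at most $L_\mu(v)$ at $v$. Then (2) gives

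$$0\le\frac{\|v-w_t\|^2}{2C}\le P_\mu(v)-D_t\le G_t.$$

A new cut has margin $G_t>\epsilon/2$. By Lemma 2, it exceeds $L_\mu(v)$ at $v$ with probability at most $\exp(-r^2/(7200\kappa))\le\delta/(2\bar T)$. Together with Theorem 2, this shows that with probability at least $1-\delta$ the algorithm stops at some $T\le\bar T$ with $D_T\le P_\mu(v)$. In that case

$$P(b_T)\le P_\mu(b_T)\le D_T+\epsilon/2\le P_\mu(v^*)+\epsilon/2\le P^*+\epsilon.\qquad\square$$

## 6. LOWER BOUNDS

We first show that independent sampling cannot match these guarantees under any analysis. We then turn to general schemes.

### 6.1 Independent Sampling

The linear time algorithm of [23] uses the exact offset, and samples the slope from the examples whose $\hat y_i$ has non-zero loss. Take one feature, $C=16$, any tolerance $\epsilon\le3/4$, and four examples. Three have margin loss $\max(0,1-w)$ and one has $\max(0,1+w)$.

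The first cut is $1-Xw$, where $X$ is an average of $r$ independent signs with mean $1/2$. By the central limit theorem, for large $r$ we have $1/4\le X\le1/2-r^{-1/2}$ with probability above $0.1$. On this event $w_1=1/X>2$, and the second cut is exactly $(1+w)/4$. The next iterate is the intersection $w_2=3/(4X+1)>1$, where the algorithm stops. Its error is at least

$$P(w_2)-P(1)\ge\frac{w_2-1}4\ge\frac1{3\sqrt r}.$$

The rate $r^{-1/2}$ is thus a property of that algorithm.

### 6.2 General Sparse Schemes

An *$r$-sparse scheme*, for an integer $r\ge1$, knows $N$, $C$, $R$, $\bar\Delta$ and $\epsilon$. At each iterate $w_t$ of OP2 it receives $\Delta(y_i,\hat y_i)$ and the explicit vector $\delta\Psi_i(\hat y_i)$ for every $i$. Ties in the argmax are broken by a fixed order with the correct label first. The scheme either returns $w_t$, or permanently adds a cut with

$$|c_t|\le2\bar\Delta,\qquad g_t=-\sum_{i=1}^N\beta_{ti}\,\delta\Psi_i(\hat y_i),$$

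where $\beta_t\ge0$ has at most $r$ non-zero entries. Its choices may depend in any way on random bits and on everything it has seen. There is no limit on computation or on the number of iterations, and the cuts need not be unbiased or violated.

This model contains both algorithms of [23], with any tolerance, as well as importance sampling, stratified sampling and greedy selection. It also contains Algorithm 2, if we stop that algorithm whenever an offset is out of range.

Let $r^*(\kappa,\delta)$ be the least $r$ for which some $r$-sparse scheme returns an $\epsilon$-optimal point with probability at least $1-\delta$ on every problem with $CR^2/\epsilon=\kappa$.

THEOREM 5. *There are absolute constants $c_0,\delta_0>0$ such that, for all $\kappa\ge2$:*

*(i) if $0\le\delta\le1/\kappa$, then $r^*(\kappa,\delta)\ge c_0\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\}$;*

*(ii) if $\delta\le\delta_0$, then $r^*(\kappa,\delta)\ge c_0\sqrt\kappa$.*

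Part (i) and Theorem 3 together give our main result.

COROLLARY 1. *For $\kappa\ge2$ and $0\le\delta\le1/\kappa$,*

$$r^*(\kappa,\delta)=\Theta\big(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\}\big).$$

*In particular, the optimal size for deterministic schemes is $\Theta(\kappa)$.*

### 6.3 The Hard Problems

In the problems below, a few examples have a very large loss at every good solution. A scheme can find out which ones only after it has made progress, and to make progress it must first commit to some cuts.

Rescaling $w$ by $\sqrt{C\epsilon}$ and the losses by $\epsilon$, we may assume that $C=\epsilon=1$ and $R^2=\kappa$. By decreasing $c_0$, we may assume that $\kappa$ exceeds any fixed constant. Let $\rho=\lfloor\sqrt\kappa/4\rfloor\ge60$. Choose an integer $s\ge1$ with $14\sqrt s\le\rho$, put $N=\lceil\rho\sqrt s\rceil$, and choose $\nu\in\{0,\sqrt N\}$. The scheme may know all these parameters. It does not know the set $Z\subseteq\{1,\dots,N\}$ of $s$ special examples.

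Write $w=(p,u,u')\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, and define

$$F(w)=\max\Big\{60(1-p),\ \ \max_{k\le N}(-2\rho u_k),\ \ \max_{j\in Z}14(1-\sqrt s\,u_j)\Big\}.$$

The margin loss of example $i$ is

$$\max\{0,\ F(w)+\rho u_i+\nu u'_i\}.$$

This is a structural SVM. The correct label has feature vector 0, and there is one wrong label for each affine piece of $F$. Its loss $\Delta$ is the constant term of that piece. Its feature vector is the gradient of that piece plus the gradient of $\rho u_i+\nu u'_i$. Thus $\bar\Delta=60$, and all feature vectors have norm at most $2\rho+\rho+\nu\le4\rho\le R$.

LEMMA 3. *Every 1-optimal point satisfies $\|w\|\le\sqrt6$, $p>1/2$, $\rho u_k\ge-7/2$ for all $k$, and $u_j\ge1/(2\sqrt s)$ for all $j\in Z$.*

PROOF. At $w=(1,\mathbf 1_Z/\sqrt s,0)$ we have $F=0$ and $L=\rho\sqrt s/N\le1$. So $P^*\le2$, and a 1-optimal point has $P(w)\le3$. This gives $\|w\|\le\sqrt6$.

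Since $F\ge-2\rho u_i$, the loss of example $i$ is at least $F/2+\nu u'_i$. Averaging gives $L\ge F/2-\|u'\|$, and so $P\ge F/2-1/2$. Hence $F(w)\le7$, and the remaining claims follow from the three kinds of pieces of $F$. □

For a vector $\beta$ and a set $S$, write $\beta(S)=\sum_{i\in S}\beta_i$. Let $B_t=\sum_i\beta_{ti}$ be the total weight of cut $t$. Examples whose $\hat y_i$ is correct contribute a zero vector, so we take their weights to be zero.

LEMMA 4. *Fix the random bits of a scheme. Either it fails for every $Z$, or there are a finite set $A$ of iterations and numbers $\alpha_t\ge0$ with $\sum_{t\in A}\alpha_t\le1$ such that the following hold.*

*(a) The set $A$, and $\alpha_t$ and $\beta_t$ for $t\in A$, do not depend on $Z$.*

*(b) The vector $\bar\beta=\sum_{t\in A}\alpha_t\beta_t$ satisfies $\sum_i\bar\beta_i>1/120$ and $\nu\|\bar\beta\|\le16$.*

*(c) If the scheme succeeds on $Z$ with output $(p,u,u')$, then for all $t\in A$,*

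$$\frac{\rho}{2\sqrt s}\,\beta_t(Z)\le240+154B_t-\nu\,\beta_t\cdot u'. \tag{6}$$

PROOF. All offsets lie in $[-120,120]$, so $D_t\le M_t(0)\le120$. Hence $\|w_t\|\le16$ and $\xi_t\le120$, and every earlier cut satisfies

$$g_k\cdot w_t\le\xi_t-c_k\le240. \tag{7}$$

Suppose $p\le1/2$, and put $x=\max(0,-u_j)$ for any $j$. Then

$$14(1-\sqrt s\,u_j)\le14+\rho x<\max(30,2\rho x).$$

The right side is at most the maximum of the first two kinds of pieces. So no piece that depends on $Z$ is maximal, and the information received at such a point does not depend on $Z$. The run is therefore the same for all $Z$, up to and including the computation of the first iterate $\tilde w$ with $p>1/2$. If there is no such iterate, the scheme fails for every $Z$ by Lemma 3.

Otherwise write $\tilde w=-\sum_t\alpha_tg_t$ as in (1). Within an iteration, all examples with positive loss select the same piece of $F$. Thus $g_t$ equals $B_t$ times the gradient of that piece, plus $(0,\rho\beta_t,\nu\beta_t)$. Let $A$ consist of the iterations before $\tilde w$ that selected $60(1-p)$. This gives (a).

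The first coordinate of $\tilde w$ is $60\sum_{t\in A}\alpha_tB_t$, and it exceeds $1/2$. The last block of $\tilde w$ is $-\nu\sum_t\alpha_t\beta_t$, and it has norm at most 16. Since all weights are non-negative, (b) follows.

A successful output $w$ has $p>1/2$, so it is $\tilde w$ or a later iterate. For $t\in A$, inequality (7) reads

$$-60B_tp+\rho\,\beta_t\cdot u+\nu\,\beta_t\cdot u'\le240.$$

Lemma 3 gives $60p\le150$ and $\rho\,\beta_t\cdot u\ge\rho\beta_t(Z)/(2\sqrt s)-\frac72B_t$. This proves (c). □

### 6.4 Proof of Theorem 5

We draw $Z$ uniformly, and bound the probability of failure for each setting of the random bits. By averaging, the same bound then holds for some fixed $Z$. We may assume that the second case of Lemma 4 applies.

PROOF OF (i). We show that a single cut is too likely to contain all the special examples. Take $\nu=0$, and put

$$s=\Big\lfloor\min\Big\{\Big(\frac\rho{60000}\Big)^2,\ \frac{\log(1/\delta)}{28}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac{\rho}{60000\sqrt s}\Big\rfloor.$$

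For large $\kappa$, both are at least 1. Also $q<\sqrt\kappa$, and

$$\frac N{240000}\le\frac{\rho\sqrt s}{120000}\le qs\le N.$$

By Lemma 4(b), some $t\in A$ has $B_t>1/120$. For this cut the right side of (6) is less than $30000B_t$. Success therefore requires $\beta_t(Z)<B_t/q$.

Suppose $r\le qs$, and extend the support of $\beta_t$ to a set $S$ of size $qs$. Conditioned on $Z\subseteq S$, the set $Z$ is distributed as a random block of a random partition of $S$ into $q$ blocks of size $s$. Every such partition has a block of weight at least $B_t/q$. So the scheme fails with probability at least

$$\frac1q\binom{qs}s\Big/\binom Ns\ \ge\ \frac1q\Big(\frac{qs}{eN}\Big)^s\ >\ \kappa^{-1/2}e^{-14s}\ \ge\ \delta.$$

The last step uses $\kappa^{-1/2}\ge\sqrt\delta$ and $e^{-14s}\ge\sqrt\delta$. Hence $r^*>qs\ge\rho\sqrt s/120000$, which has the claimed order. □

PROOF OF (ii). Take $s=1$, so that $N=\rho$, and take $\nu=\sqrt N$. The block $u'$ now forces the cuts, taken together, to spread their weight over a constant fraction of the examples. Indeed, Lemma 4(b) gives

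$$\|\bar\beta\|\le\frac{16}{\sqrt N},\qquad\frac1{120}<\sum_{t\in A}\alpha_tB_t\le16.$$

Let $U$ be the set of $j$ for which the scheme succeeds on $Z=\{j\}$. Put $A_j=\{t\in A:\beta_{tj}>0\}$ and $\bar\beta^{(j)}=\sum_{t\in A_j}\alpha_t\beta_t$. For $j\in U$, multiply (6) by $\alpha_t$ and sum over $t\in A_j$. Since $\|u'\|\le\sqrt6$,

$$\frac N2\,\bar\beta_j\le\sum_{t\in A_j}\alpha_t(240+154B_t)+\sqrt{6N}\,\|\bar\beta^{(j)}\|. \tag{8}$$

Each $t$ belongs to at most $r$ of the sets $A_j$. So, coordinatewise, $0\le\bar\beta^{(j)}\le\bar\beta$ and $\sum_j\bar\beta^{(j)}\le r\bar\beta$. It follows that

$$\sum_j\|\bar\beta^{(j)}\|^2\le\sum_j\bar\beta^{(j)}\cdot\bar\beta\le r\|\bar\beta\|^2\le\frac{256\,r}N.$$

By Cauchy–Schwarz, $\sum_j\|\bar\beta^{(j)}\|\le16\sqrt r$. Summing (8) over $U$ gives

$$\frac N2\,\bar\beta(U)\le2704\,r+40\sqrt{rN}.$$

If $r\le10^{-13}N$, this implies $\bar\beta(U)<1/240$. The complement of $U$ then satisfies

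$$\frac1{240}<\bar\beta(U^c)\le\sqrt{|U^c|}\,\|\bar\beta\|\le16\sqrt{|U^c|/N}.$$

The scheme thus fails with probability greater than $\delta_0=3840^{-2}$. Hence $r^*>10^{-13}\rho$. □

## 7. CONCLUSIONS

We determined how many examples a cut needs in cutting-plane training of structural SVMs. Up to logarithms the answer is $\sqrt{CR^2/\epsilon}$ with randomization, and $CR^2/\epsilon$ without it. The optimal size is attained by balancing the examples of a cut and fixing its value at the current iterate. The quadratic program and the stopping rule stay as they are. With stabilization, the number of cuts also drops to about $\sqrt{CR^2/\epsilon}$.

Several questions remain. For a small constant failure probability, our bounds differ by a factor $\sqrt{\log\kappa}$. The lower bound does not cover schemes that delete cuts, use negative weights, or query points other than $w_t$ as Algorithm 3 does. Its hard problems have many labels and $\bar\Delta=60\epsilon$, so particular problem classes may allow sparser cuts. Finally, we have not optimized the constants or run experiments. The sharper analysis of the walk in [8] would lower the constants, and it would be useful to know at which cut sizes balancing begins to pay off in practice.

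## 8. REFERENCES

[1] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*, 2018. arXiv:1708.01079.

[2] D. Bertsimas and M. L. Li. Stochastic cutting planes for data-driven optimization. arXiv:2103.02506, 2021.

[3] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. arXiv:2502.12063, 2025.

[4] W. de Oliveira and C. Sagastizábal. Level bundle methods for oracles with on-demand accuracy. *Optimization Methods and Software*, 29(6), 2014.

[5] R. Dwivedi and L. Mackey. Kernel thinning. In *COLT*, 2021.

[6] R. Dwivedi and L. Mackey. Generalized kernel thinning. In *ICLR*, 2022.

[7] V. Franc and S. Sonnenburg. Optimized cutting plane algorithm for support vector machines. In *ICML*, 2008.

[8] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

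[9] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010.

[10] T. Joachims, T. Finley, and C.-N. J. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 77(1), 2009.

[11] T. Joachims and C.-N. J. Yu. Sparse kernel SVMs via cutting-plane training. *Machine Learning*, 76(2–3), 2009.

[12] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1), 1992.

[13] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*, 2013.

[14] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

[15] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

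[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

[18] A. Severyn and A. Moschitti. Large-scale support vector learning with structural kernels. In *ECML PKDD*, 2010.

[19] S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: Primal estimated sub-gradient solver for SVM. In *ICML*, 2007.

[20] A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. In *ICLR*, 2022.

[21] A. J. Smola, S. V. N. Vishwanathan, and Q. Le. Bundle methods for machine learning. In *NIPS*, 2007.

[22] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *JMLR*, 6, 2005.

[23] C.-N. J. Yu and T. Joachims. Training structural SVMs with kernels using sampled cuts. In *KDD*, 2008.

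[24] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.
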